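\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\hr}{\widehat{\rho}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\LC}{LC}

\title[The Riccati rate of the Sinkhorn algorithm]{Log-concave entropic optimal transport:\\ Schr\"odinger bridges and the Riccati rate of the Sinkhorn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

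\begin{document}

\begin{abstract}
The Sinkhorn algorithm is the standard way of solving entropic transport problems. For two Gaussian marginals on $\RR^d$, Akyildiz, Del Moral and Miguez showed that it has two speeds. The means converge like $\rho^{n/2}$, while the conditional covariances and gain matrices, which follow a Riccati equation, converge like $\rho^n$. General entropy contraction estimates, the usual route to non-Gaussian marginals, are limited to the slower speed.

We prove that the sharp rate $\rho^n$ persists, with the same $\rho$, when one of the Gaussians is replaced by any symmetric strongly log-concave measure and the reference transition is centered. When both are replaced, we obtain an explicit rate that is at most $\rho^{2n/3}$. Neither smoothness nor full support is needed. Without symmetry or centering, the potentials converge at the same rates, up to a factor $n$, outside of at most $d$ slow modes. The proofs rest on a second order spectral estimate for Schr\"odinger bridges.
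\end{abstract}

\maketitle

\section{Introduction}

\subsection{Transport problems}

Let $\eta(dx)=e^{-U(x)}dx$ and $\mu(dy)=e^{-V(y)}dy$ be probability measures on $\RR^d$ with means $m$ and $\ov m$. Fix $\theta=(\alpha,\beta,\tau)$, where $\alpha\in\RR^d$, the $d\times d$ matrix $\beta$ is nonzero and $\tau$ is positive definite. Let $\Ka_0(x,dy)=q(x,y)dy$ be the Gaussian law with mean $\alpha+\beta x$ and covariance $\tau$. The Schr\"odinger bridge $\Pa$ is the coupling of $(\eta,\mu)$ that minimizes
$$
-\int \log q\;d\Pa+\Ent(\Pa\,|\,\eta\otimes\mu).
$$
The Sinkhorn algorithm approximates it by the measures
$$
\Pa_{2n}(d(x,y))=\eta(dx)\Ka_{2n}(x,dy)\quad\text{and}\quad
\Pa_{2n+1}(d(x,y))=\mu(dy)\Ka_{2n+1}(y,dx).
$$
Here $\Ka_{2n+1}$ is the law of $x$ given $y$ under $\Pa_{2n}$, and $\Ka_{2n+2}$ is the law of $y$ given $x$ under $\Pa_{2n+1}$. We disintegrate the bridge as
$$
\Pa(d(x,y))=\eta(dx)\La(x,dy)=\mu(dy)\ov\La(y,dx).
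$$
Let $\tau_{2n}(x)$ and $\varsigma(x)$ be the covariance matrices of $\Ka_{2n}(x,\cdot)$ and $\La(x,\cdot)$. The gain matrices $\beta_{2n}(x)$ and $\kappa(x)$ are the Jacobians of the corresponding conditional means.

\subsection{Log-concave models}

For a positive definite matrix $\Sigma$, let $\LC(\Sigma)$ be the set of probability measures $e^{-W(z)}dz$ such that $W(z)-\frac12z'\Sigma^{-1}z$ is convex and lower semicontinuous, with values in $(-\infty,\infty]$. Throughout the article we assume that
\begin{equation}\tag{H}\label{H}
\eta\in\LC(\sigma)\quad\text{and}\quad\mu\in\LC(\ov\sigma).
\end{equation}
Gaussian laws with covariances $\sigma$ and $\ov\sigma$ satisfy \eqref{H}, and so do their restrictions to convex bodies. Some of our results also use the symmetry condition
\begin{equation}\tag{S}\label{S}
U(m+z)=U(m-z)\ \text{ and }\ V(\ov m+z)=V(\ov m-z)\ \text{ for all $z$},\qquad \alpha+\beta m=\ov m .
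\end{equation}
The bridge does not depend on $\alpha$, so the last identity is only a choice of initialization.

We fix $\ell\in[1,\infty]$ as follows. The value $\ell=\infty$ is always allowed. A finite $\ell$ is allowed if at least one of the functions
$$
\tfrac{\ell}{2}\,x'\sigma^{-1}x-U(x),\qquad \tfrac{\ell}{2}\,y'\ov\sigma^{-1}y-V(y)
$$
is finite and convex. Thus $\ell=1$ is allowed when $\eta$ is Gaussian with covariance $\sigma$, whatever $\mu\in\LC(\ov\sigma)$ may be, and vice versa. With $\|\cdot\|$ the spectral norm, set
$$
\chi:=\tau^{-1}\beta,\qquad \gamma:=\ov\sigma^{1/2}\chi\,\sigma^{1/2},\qquad s:=\|\gamma\|,\qquad w:=s^{-2},\qquad
u_\ell:=\frac w2+\sqrt{\frac{w^2}4+\frac w\ell}.
$$
Our estimates involve the two rates
\begin{equation}\label{rates}
\rho_\theta:=(1+u_1)^{-2}\quad\text{and}\quad
\hr:=\min\Big\{(1+u_\ell)^{-2},\ \big(1+w+\sqrt{w^2+2w}\big)^{-1}\Big\}.
\end{equation}
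We check in Appendix~\ref{app-sink} that
\begin{equation}\label{compare}
\rho_\theta\le\hr\le\rho_\theta^{2/3}\quad\text{for every }\ell\in[1,\infty],\qquad\text{and}\qquad \hr=\rho_\theta\quad\text{for }\ell=1.
\end{equation}

\subsection{Motivation and related work}

When both marginals are Gaussian and $\beta$ is invertible, the matrices $\tau_{2n}$ are constant in $x$ and solve a Riccati equation. The exponential stability theorem of Akyildiz, Del Moral and Miguez \cite[Theorem 5.1]{ADM} then gives
\begin{equation}\label{source}
\|\tau_{2n}-\varsigma\|\vee\|\tau_{2n}^{1/2}-\varsigma^{1/2}\|\vee\|\beta_{2n}-\kappa\|\le c_\theta\,\rho_\theta^n\,\|\tau_0-\varsigma\|.
\end{equation}
Their parameter $\rho_\theta$ is the one in \eqref{rates}, since $u_1=\lambda_{\min}(r_\theta+\varpi_\theta)$ in their notation. We call $\rho_\theta^n$ the Riccati rate. The means converge only like $\rho_\theta^{n/2}$, and the relative entropy like $\rho_\theta^n$ \cite[Corollaries 5.4 and 5.7]{ADM}.

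For log-concave marginals with unbounded supports, Conforti, Durmus and Greco \cite{CDG} proved exponential convergence for large regularization. Chiarini, Conforti, Greco and Tamanini \cite{CCGT} removed that restriction. For isotropic models and small $w$, their Proposition 1.5 contracts the entropy by $(1+w)^{-1}$ per full iteration, and asymptotically by $(1+\sqrt{w/\ell})^{-1}$ when $\ell<\infty$. Del Moral \cite{DM1} treats general linear Gaussian references and refines such bounds through Riccati inequalities. Entropy bounds are converted into bounds on conditional covariances and Hessians in \cite{DM2,GT}, at the price of a square root in the rate. See \cite{CDV} for bounded costs, \cite{ADM2} for Lyapunov methods and \cite{DMJ} for a recent survey.

This approach has a built-in limit. An entropy bound that holds under \eqref{H} alone covers Gaussian models with $\alpha+\beta m\neq\ov m$. It therefore cannot improve on $\Ent(\Pa|\Pa_{2n})=O(\rho_\theta^n)$, and it gives at best $\rho_\theta^{n/2}$ in \eqref{source}. We know of no earlier estimate that passes this threshold for non-Gaussian marginals.

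\subsection{Main contributions}

\begin{itemize}
\item Under \eqref{H} and \eqref{S}, Theorem~\ref{th-main} shows that $\Ent(\Pa|\Pa_{2n})=O(\hr^{\,2n})$, and that the three errors in \eqref{source} are $O(\hr^{\,n})$ in $L^2(\eta)$. If one marginal is Gaussian, this is exactly the Riccati rate. If neither is, it is still exponentially faster than the threshold above, for every regularization. The constants are polynomial in $d$ and uniform over the marginals.
\item Under \eqref{H} alone, Theorem~\ref{th-modes} writes the error of the Sinkhorn potentials as a sum of at most $d$ geometric terms and a remainder $O(n\hr^{\,n})$. These terms play the role of the Gaussian mean.
\item Both results come from Theorem~\ref{th-spec}, which states that the Gibbs loop of the bridge has at most $d$ nontrivial eigenvalues above $\hr$.
\end{itemize}
For $\ell=1$, the rate and the number $d$ are optimal. We do not claim that $\hr$ is optimal for $\ell>1$.

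\subsection{Outline of the paper}

Section~\ref{sec-back} collects tools. Section~\ref{sec-bridge} deals with the bridge, and Section~\ref{sec-sink} with the error equations of the algorithm. The convergence theorems are in Sections~\ref{sec-quant} and~\ref{sec-pot}, followed by a discussion in Section~\ref{sec-disc}. The longer proofs are in Appendices~\ref{app-lc}--\ref{app-sink}.

\section{Background}\label{sec-back}

\subsection{Functional inequalities}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\WW_p$ for the Wasserstein distances, and $\|F\|_{p,\nu}:=\nu(|F|^p)^{1/p}$. The centered functions of $L^2(\nu)$ form the space $L^2_0(\nu)$. Let $\Fa$ be the set of smooth convex functions with bounded Hessian. For $\nu\in\LC(I)$ and $\phi\in\Fa$, let $\nu[\phi]\in\LC(I)$ be the probability measure proportional to $e^{-\phi}\nu$.

We use the following classical facts \cite{BGL,BL,CP}. Test functions $f$ are smooth, with $f$ and $\nabla f$ of polynomial growth.
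\begin{itemize}
\item (Poincar\'e) If $\nu\in\LC(\Sigma)$, then $\Var_\nu(f)\le\nu(|\Sigma^{1/2}\nabla f|^2)$. In particular, $\Cov(\nu)\preceq\Sigma$.
\item (Brascamp--Lieb) If $\nu\in\LC(I)$ and $\phi\in\Fa$, then $\Var_{\nu[\phi]}(f)\le\nu[\phi](\nabla f'(I+\nabla^2\phi)^{-1}\nabla f)$.
\item (Cram\'er--Rao) If $\nu=e^{-W}dz$, where $W$ and $\frac a2|z|^2-W$ are finite and convex, then $\Cov(\nu)\succeq a^{-1}I$.
\item (Talagrand and log-Sobolev) If $\nu\in\LC(I)$ and $\phi,\wt\phi\in\Fa$, then
\begin{equation}\label{lsi}
\WW_2(\nu[\phi],\nu[\wt\phi])^2\le2\Ent(\nu[\phi]\,|\,\nu[\wt\phi])\le\nu[\phi](|\nabla\wt\phi-\nabla\phi|^2).
\end{equation}
\end{itemize}

Our second order information comes from an inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, in the form given by Harg\'e \cite{Ha}.

\begin{lem}\label{lem-cfm}
If $\nu\in\LC(\Sigma)$, then
$2\Var_\nu(f)\le\nu(|\Sigma^{1/2}\nabla f|^2)+|\Sigma^{1/2}\nu(\nabla f)|^2$.
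\end{lem}

The next lemma compares two tilted measures. Part (i) is the usual monotonicity consequence of displacement convexity \cite{AGS,Mc}. Part (ii) relies on a synchronous coupling, as used for Sinkhorn transitions in \cite{CDG}.

\begin{lem}\label{lem-tilt}
Let $\nu\in\LC(I)$ and $\phi,\wt\phi\in\Fa$.
\begin{itemize}
\item[(i)] If $(Z,\wt Z)$ is the $\WW_2$-optimal coupling of $(\nu[\phi],\nu[\wt\phi])$ and $D:=\wt Z-Z$, then
$$
\EE|D|^2+\EE\big[D'(\nabla\wt\phi(\wt Z)-\nabla\phi(Z))\big]\le0.
$$
\item[(ii)] If $h:=\wt\phi-\phi$ satisfies $\|\nabla^2h\|\le a$ everywhere, then
$$
\Ent(\nu[\phi]\,|\,\nu[\wt\phi])\le\Var_{\nu[\phi]}(h)+(1+a/2)^2\,\nu[\phi](|\nabla h|^4).
$$
\end{itemize}
\end{lem}

Both lemmas are proved in Appendix~\ref{app-lc}.

\subsection{Conjugate formulae}

Unless stated otherwise, we now work in the variables $\sigma^{-1/2}(x-m)$ and $\ov\sigma^{-1/2}(y-\ov m)$, keeping the same letters. Relative entropies are unchanged, and $\eta,\mu$ become centered elements of $\LC(I)$. Up to a function of $y$,
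$$
\log q(x,y)=y'\gamma x-\Lambda_0(x)\quad\text{with}\quad
\Lambda_0(x):=\tfrac12\big|\tau^{-1/2}(\alpha+\beta m-\ov m+\beta\sigma^{1/2}x)\big|^2.
$$
The cost $-\log q$ is bounded below and $(\eta\otimes\mu)$-integrable. By \cite[Theorem 4.2]{Nu}, the bridge exists, is unique, and has the form
$$
\Pa(d(x,y))=e^{y'\gamma x-\Phi(x)-\ov\Phi(y)}\,\eta(dx)\mu(dy)
$$
for real measurable functions $\Phi,\ov\Phi$. Let $(\zeta_n,\gamma_n,\Phi_n,\La_n)$ stand for $(\eta,\gamma,\Phi,\La)$ when $n$ is even, and for $(\mu,\gamma',\ov\Phi,\ov\La)$ when $n$ is odd. For $n\ge1$, consider the equations
\begin{equation}\label{pot}
\Phi_n(z)=\log\int e^{v'\gamma_nz-\Phi_{n-1}(v)}\zeta_{n-1}(dv),\qquad
\Lambda_n(z):=\log\int e^{v'\gamma_nz-\Lambda_{n-1}(v)}\zeta_{n-1}(dv).
\end{equation}
The first one holds $\zeta_n$-almost everywhere by the marginal constraints, and we use it to define $\Phi_n$ everywhere. This version is proper, convex and lower semicontinuous, so it has an affine minorant. Since the marginals have Gaussian tails, every $\Phi_n$ is then finite and smooth. By induction, the same is true of every $\Lambda_n$. Bayes' rule gives, for $n\geq1$,
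\begin{equation}\label{kernels}
\begin{aligned}
\La_n(z,dv)&=e^{v'\gamma_nz-\Phi_{n-1}(v)-\Phi_n(z)}\,\zeta_{n-1}(dv),\\
\Ka_n(z,dv)&=e^{v'\gamma_nz-\Lambda_{n-1}(v)-\Lambda_n(z)}\,\zeta_{n-1}(dv).
\end{aligned}
\end{equation}
These measures belong to $\LC(I)$. The gradient and Hessian of $\Phi_n$ at $z$ are the mean and covariance of $\gamma_n'v$ under $\La_n(z,dv)$, and likewise for $\Lambda_n$ and $\Ka_n$. Hence
\begin{equation}\label{hess}
0\preceq\nabla^2\Phi_n\preceq s^2I\quad\text{and}\quad 0\preceq\nabla^2\Lambda_n\preceq s^2I\qquad(n\ge1).
\end{equation}
Since $\zeta_n\La_n=\zeta_{n-1}$, the operator $\La_n$ is a contraction from $L^p(\zeta_{n-1})$ to $L^p(\zeta_n)$ for $p\ge1$.

Under \eqref{S}, all the functions $\Lambda_n$ and $\Phi_n$ are even. For $\Lambda_n$ this follows by induction. For $\Phi_n$, uniqueness makes $\Pa$ invariant under $(x,y)\mapsto(-x,-y)$. So $\Phi(x)-\Phi(-x)=\ov\Phi(-y)-\ov\Phi(y)$ almost everywhere. Both sides are then constant and odd, hence zero, and \eqref{pot} extends this to every point.

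\section{Bridges and Gibbs loops}\label{sec-bridge}

\subsection{A second order spectral theorem}

The operators $\La:L^2_0(\mu)\to L^2_0(\eta)$ and $\ov\La:L^2_0(\eta)\to L^2_0(\mu)$ are adjoint. The Gibbs loops $S:=\La\ov\La$ and $\ov S:=\ov\La\La$ are therefore nonnegative self-adjoint contractions. On finite spaces they are known to govern the local behavior of the algorithm \cite{Kn,So}.

\begin{theo}\label{th-spec}
Assume \eqref{H}. The spectrum of $S$ on $L^2_0(\eta)$ lies in $[0,\rho_\theta^{1/2}]$, and the spectral subspace associated with $(\hr,1]$ has dimension at most $d$. If \eqref{S} also holds, then $\La$ and $\ov\La$ have norm at most $\hr^{\,1/2}$ on centered even functions.
\end{theo}

For Langevin generators, estimates of the $(d+1)$-th eigenvalue appear in \cite{BJ,Mi}. The first assertion has an unregularized counterpart in Kolesnikov's curvature bound for the Hessian metric of a transport map \cite{Ko}.

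\subsection{Variance inequalities}

For bounded measurable $g$, the function $\La g$ is smooth. If $Y$ has law $\La(x,\cdot)$ and $\xi:=\gamma'Y-\nabla\Phi(x)$, then \eqref{kernels} yields
\begin{equation}\label{deriv}
\nabla\La g(x)=\Cov(g(Y),\xi),\qquad\nabla^2\La g(x)=\Cov(g(Y),\xi\xi'),\qquad\EE(\xi\xi')=\nabla^2\Phi(x).
\end{equation}
In particular, $|\nabla\La g(x)|^2\le s^2\Var(g(Y))$. Thus $\nabla\La$ extends to a bounded operator on $L^2(\mu)$, and we keep the same notation for the extension. The same applies to $\nabla\ov\La$ and $\nabla\ov S$.

Theorem~\ref{th-spec} follows from two inequalities, one for each term in the definition of $\hr$. The first combines a second order Cram\'er--Rao argument, in the manner of Bhattacharyya \cite{Bh}, with two applications of Lemma~\ref{lem-cfm}.

\begin{prop}\label{prop-one}
For every $g\in L^2(\mu)$,
$$
(1+u_\ell)^2\Var_\eta(\La g)\le\Var_\mu(g)+u_\ell(1+u_\ell)\,|\eta(\nabla\La g)|^2.
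$$
\end{prop}

When $\ell=\infty$ and $w$ is small, this only gives a gap of order $w$, because it uses a uniform bound on $\nabla^2\Phi$. The second inequality gives a gap of order $\sqrt w$. In its proof, $\nabla^2\Phi$ is both the Fisher information of $\La$ and part of the curvature of $\ov\La$, and the two contributions cancel.

\begin{prop}\label{prop-two}
For every $g\in L^2_0(\mu)$ and $t\in(0,1)$,
$$
w\,\mu(|\nabla\ov Sg|^2)\le\big\langle g,(I-\ov S)\big(t^2I+(1-2t)\ov S\big)g\big\rangle_{L^2(\mu)}.
$$
\end{prop}

The two propositions and Theorem~\ref{th-spec} are proved in Appendix~\ref{app-spec}.

\section{Sinkhorn algorithm}\label{sec-sink}

\subsection{Error equations}

Set $h_n:=\Lambda_n-\Phi_n$ and $\Ra_n(z):=\Ent(\La_n(z,\cdot)\,|\,\Ka_n(z,\cdot))$. By \eqref{pot} and \eqref{kernels}, for $n\ge1$ we have $h_n=\log\La_n(e^{-h_{n-1}})$ and
\begin{equation}\label{error}
h_n=-\La_nh_{n-1}+\Ra_n,\qquad\zeta_n(\Ra_n)=\Ent(\Pa\,|\,\Pa_n).
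\end{equation}
The gradient formula gives $|\nabla h_n(z)|\le s\,\WW_2(\La_n(z,\cdot),\Ka_n(z,\cdot))$. Together with \eqref{lsi}, this shows that
\begin{equation}\label{rem}
\frac{|\nabla h_n|^2}{2s^2}\le\Ra_n\le\frac12\,\La_n(|\nabla h_{n-1}|^2),
\qquad\text{hence}\qquad
\|\Ra_n\|_{2,\zeta_n}\le\frac12\,\|\nabla h_{n-1}\|_{4,\zeta_{n-1}}^2.
\end{equation}

\subsection{A first order estimate}

The remainder in \eqref{error} is quadratic in the gradient. To reach the Riccati rate, it is thus enough to control the gradient at the rate of the Gaussian means, provided this is done in a norm stronger than $L^2$.

\begin{lem}\label{lem-first}
Assume \eqref{H} and set $\delta:=\rho_\theta^{1/4}$. For $n\ge1$ and $2\le p<\infty$,
$$
\|\nabla h_n\|_{p,\zeta_n}\le(1+2s^2)^{1/2}\,\delta^{n-1}\,\|\nabla h_1\|_{p,\mu}<\infty.
$$
\end{lem}

This auxiliary estimate is proved in Appendix~\ref{app-sink} by a monotonicity argument in the spirit of Lasry and Lions \cite{LL}.

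\section{Quantitative estimates}\label{sec-quant}

\subsection{An exponential stability theorem}

The matrices in the next statement are taken in the original coordinates.

\begin{theo}\label{th-main}
Assume \eqref{H} and \eqref{S}. There is a constant $c$, depending only on $w$, such that
\begin{equation}\label{main-ent}
\Ent(\Pa\,|\,\Pa_n)\le c\,d^{5/2}\,\hr^{\,n}\qquad(n\ge2).
\end{equation}
There is also a constant $c'$, depending only on $w$, $\|\ov\sigma\|$ and $\|\chi\|$, such that
\begin{equation}\label{main-cov}
\|\tau_{2n}-\varsigma\|_{2,\eta}\vee\|\tau_{2n}^{1/2}-\varsigma^{1/2}\|_{2,\eta}\vee\|\beta_{2n}-\kappa\|_{2,\eta}\le c'\,d^{5/4}\,\hr^{\,n}\qquad(n\ge1).
\end{equation}
In all cases $\hr\le\rho_\theta^{2/3}$. If $\eta$ is Gaussian with covariance $\sigma$, or $\mu$ is Gaussian with covariance $\ov\sigma$, both estimates hold with $\hr=\rho_\theta$.
\end{theo}

The proof is in Appendix~\ref{app-sink}. For two Gaussian marginals, the matrices in \eqref{main-cov} depend on neither $x$ nor $\alpha$. Condition \eqref{S} is then no restriction, and we recover the rate in \eqref{source} for every $\theta$.

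\subsection{Sharpness and regularization effects}

Consider Gaussian marginals with $d=1$. If $\tau_0\ne\varsigma$, the closed form in \cite[Remark 4.4]{ADM} shows that $|\tau_{2n}-\varsigma|$ has exact order $\rho_\theta^n$. So for $\ell=1$ the rates in \eqref{main-ent} and \eqref{main-cov} cannot be improved. If $\alpha+\beta m\ne\ov m$, then \cite[Lemma 4.9]{ADM} shows that the error in the mean has exact order $\rho_\theta^{n/2}$. So \eqref{main-ent} fails without the centering in \eqref{S}.

For Gaussian marginals with $\gamma=sI$, the operator $S$ is a Mehler operator. It has eigenvalue $\rho_\theta^{k/2}$ on Hermite polynomials of degree $k$. There are thus exactly $d$ eigenvalues equal to $\rho_\theta^{1/2}$, and the next one is $\rho_\theta$. All the bounds in Theorem~\ref{th-spec} are attained.

If $\tau=tI$, then $w$ is proportional to $t^2$. As $t\to0$,
$$
-\log\rho_\theta\sim2\sqrt w\quad\text{and}\quad-\log\hr\sim\max\{2/\sqrt\ell,\sqrt2\}\,\sqrt w .
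$$
As $t\to\infty$, we have $\hr/\rho_\theta\to1$, even for $\ell=\infty$.

\section{Schr\"odinger potential functions}\label{sec-pot}

We now drop \eqref{S}. For $n\ge1$, the density of $\Pa_{2n}$ with respect to $\Pa$ is $e^{-h_{2n}(x)-h_{2n-1}(y)}$. Up to an additive constant, $h_{2n}$ is therefore the difference $U_{2n}-\mathbb U$ between the Sinkhorn and Schr\"odinger potentials of \cite{ADM}.

\begin{theo}\label{th-modes}
Assume \eqref{H}. There are an integer $0\le k\le d$, orthonormal functions $f_1,\dots,f_k\in L^2_0(\eta)$, numbers $\lambda_i\in(\hr,\rho_\theta^{1/2}]$, and constants $c_i\in\RR$ and $C<\infty$ such that
$$
\Big\|h_{2n}-\eta(h_{2n})-\sum_{i=1}^kc_i\lambda_i^nf_i\Big\|_{2,\eta}\le C\,n\,\hr^{\,n}\qquad(n\ge1).
$$
\end{theo}

\begin{proof}
Let $(\lambda_i,f_i)_{i\le k}$ be an orthonormal eigenbasis of the spectral subspace in Theorem~\ref{th-spec}. Set $g_n:=h_{2n}-\eta(h_{2n})$. Two steps of \eqref{error}, together with \eqref{rem} and Lemma~\ref{lem-first}, give
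$$
g_{n+1}=Sg_n+e_n\quad\text{with}\quad e_n\in L^2_0(\eta),\quad\|e_n\|_{2,\eta}\le C_0\,\rho_\theta^n .
$$
Since $\lambda_i>\rho_\theta$, the sequence $\lambda_i^{-n}\eta(g_nf_i)$ has a limit $c_i$, and
$$
|\eta(g_nf_i)-c_i\lambda_i^n|\le\sum_{j\ge n}\lambda_i^{n-j-1}C_0\,\rho_\theta^j=\frac{C_0\,\rho_\theta^n}{\lambda_i-\rho_\theta}.
$$
On the orthogonal complement of the $f_i$, the norm of $S$ is at most $\hr$. The component of $g_n$ in that complement has norm at most
$$
\hr^{\,n-1}\|g_1\|_{2,\eta}+C_0\sum_{1\le j<n}\hr^{\,n-1-j}\rho_\theta^j=O(n\hr^{\,n}).\qedhere
$$
\end{proof}

\section{Discussion}\label{sec-disc}

In Gaussian models, the two speeds of the algorithm come from separate recursions for the mean and the covariance. Our results show that the separation survives under \eqref{H}, where no finite-dimensional recursion is available. There are at most $d$ slow modes, and \eqref{S} removes all of them. Extrapolation removes them too. If $\sum_jp_jt^j=\prod_{i\le k}(t-\lambda_i)/(1-\lambda_i)$, then Theorem~\ref{th-modes} shows that $\sum_jp_j\Lambda_{2(n+j)}$ converges to $\Phi$ in $L^2(\eta)$, modulo constants, at rate $n\hr^{\,n}$.

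We do not know whether $\hr$ can be replaced by $\rho_\theta$ when neither marginal is Gaussian. By the proofs given here, it would be enough to make this replacement in Theorem~\ref{th-spec}.

\appendix

\section{Log-concave measures}\label{app-lc}

Write $\nu\in\LC(I)$ as $e^{-|z|^2/2-W_0(z)}dz$. Let $W_k$ be the Moreau envelope $\inf_v\{W_0(v)+\frac k2|\cdot-v|^2\}$, convolved with the centered Gaussian law of covariance $k^{-2}I$. The functions $W_k$ belong to $\Fa$, converge pointwise to $W_0$, and have a common affine minorant. Let $\nu_k$ be the corresponding probability measures. By dominated convergence, $\nu_k[\phi](F)\to\nu[\phi](F)$ for every $\phi\in\Fa$ and every measurable $F$ of polynomial growth. In particular, $\nu_k[\phi]\to\nu[\phi]$ in $\WW_4$. This extends the inequalities of Section~\ref{sec-back} from smooth to general potentials, and it lets us assume $W_0\in\Fa$ when proving Lemma~\ref{lem-cfm} and \eqref{w4} below.

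\subsection*{Proof of Lemma~\ref{lem-cfm}}

We recall the argument of \cite{CFM}. By a linear change of variables, take $\Sigma=I$. Let $A=\Delta-\nabla W\cdot\nabla$, where $\nu=e^{-W}dz$. For $\varphi\in C_c^\infty$, put $b:=\nu(\nabla\varphi)$. Bochner's identity and the Poincar\'e inequality give
$$
\nu((A\varphi)^2)\ge\nu(|\nabla^2\varphi|^2)+\nu(|\nabla\varphi|^2)\ge2\nu(|\nabla\varphi-b|^2)+|b|^2.
$$
Since $-\nu(fA\varphi)=\nu(\nabla f'\nabla\varphi)$, completing two squares yields
$$
-2\nu(fA\varphi)-\nu((A\varphi)^2)\le\tfrac12\nu(|\nabla f-\nu(\nabla f)|^2)+|\nu(\nabla f)|^2
=\tfrac12\nu(|\nabla f|^2)+\tfrac12|\nu(\nabla f)|^2.
$$
The operator $A$ is essentially self-adjoint on $C_c^\infty$ and its kernel consists of constants. So the functions $A\varphi$ are dense in $L^2_0(\nu)$, and the supremum of the left-hand side is $\Var_\nu(f)$.\qed

\subsection*{Proof of Lemma~\ref{lem-tilt}}

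(i) Let $H(t)$ be the entropy of the law of $Z+tD$ relative to $\nu$. McCann's displacement convexity \cite{Mc} and the strong convexity of the potential of $\nu$ give
$$
H(t)\le(1-t)H(0)+tH(1)-\tfrac12t(1-t)\EE|D|^2.
$$
By the Gibbs variational principle, $H(0)+\EE\phi(Z)\le H(t)+\EE\phi(Z+tD)$. Combine these inequalities, divide by $t$ and let $t\to0$. This gives
$$
0\le H(1)-H(0)-\tfrac12\EE|D|^2+\EE[D'\nabla\phi(Z)].
$$
Exchanging the two measures gives
$$
0\le H(0)-H(1)-\tfrac12\EE|D|^2-\EE[D'\nabla\wt\phi(\wt Z)].
$$
The sum of the last two inequalities is (i).

(ii) Set $\nu^t:=\nu[\phi+th]\in\LC(I)$ for $t\in[0,1]$, and $b:=\|\nabla h\|_{4,\nu^0}$. We claim that
\begin{equation}\label{w4}
\WW_4(\nu^0,\nu^t)\le b.
\end{equation}
Let $Y_r$ and $\wt Y_r$ be stationary Langevin diffusions for $\nu^0$ and $\nu^t$, driven by the same Brownian motion. Their difference $D_r$ satisfies $\frac12\frac d{dr}|D_r|^2\le-|D_r|^2+|D_r|\,|\nabla h(Y_r)|$. Hence
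$$
|D_r|\le e^{-r}|D_0|+\int_0^re^{-(r-v)}|\nabla h(Y_v)|\,dv.
$$
Take $L^4$ norms and let $r\to\infty$ to obtain \eqref{w4}.

Let $(Y,\wt Y)$ be an optimal coupling in \eqref{w4}. Then
$$
|h(\wt Y)-h(Y)|\le|\nabla h(Y)|\,|\wt Y-Y|+\tfrac a2|\wt Y-Y|^2,
$$
and the right-hand side has $L^2$ norm at most $(1+a/2)b^2$. Therefore
$$
\Var_{\nu^t}(h)\le2\Var_{\nu^0}(h)+2(1+a/2)^2b^4.
$$
We conclude with Taylor's formula for $t\mapsto\log\nu^0(e^{-th})$, which reads
$$
\Ent(\nu^0|\nu^1)=\nu^0(h)+\log\nu^0(e^{-h})=\int_0^1(1-t)\Var_{\nu^t}(h)\,dt.
$$
\qed

\section{Spectral estimates}\label{app-spec}

\subsection*{Proof of Proposition~\ref{prop-one}}

Write $u=u_\ell$. By continuity, we may take $g$ bounded. Put $f:=\La g$.

We first treat the case where $\ell=\infty$, or $\ell<\infty$ and the upper curvature bound is on $U$.

\emph{Step 1. There is a matrix $\Sigma$ such that $\gamma'\Sigma\gamma\preceq u^{-1}I$ and $\La(x,\cdot)\in\LC(\Sigma)$ for all $x$.} For $\ell=\infty$, take $\Sigma=I$. For $\ell<\infty$, we use the argument of Chewi and Pooladian \cite{CP}; see also \cite{DM1}. Define $v\in(0,\infty)$ by $v^{-1}=\sup_x\|\nabla^2\Phi(x)\|$. The potential of $\ov\La(y,\cdot)$ is $U+\Phi$ up to an affine function. So the Cram\'er--Rao inequality gives
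$$
\nabla^2\ov\Phi(y)=\gamma\Cov(\ov\La(y,\cdot))\gamma'\succeq a\,\gamma\gamma'\quad\text{with}\quad a:=\frac v{1+\ell v}.
$$
Thus $\La(x,\cdot)\in\LC(\Sigma)$ with $\Sigma:=(I+a\gamma\gamma')^{-1}$, and
$$
\nabla^2\Phi\preceq\gamma'\Sigma\gamma\preceq(w+a)^{-1}I.
$$
It follows that $v\ge w+a$, that is, $\ell v^2-\ell wv-w\ge0$. Hence $v\ge u$, and $w+a\ge w+u/(1+\ell u)=u$.

\emph{Step 2. A conditional variance bound.} Fix $x$ and use the notation of \eqref{deriv}. For a vector $b$ and a symmetric matrix $M$, consider $p:=b'\xi+\frac12\xi'M\xi$. Its gradient in $Y$ is $\gamma(b+M\xi)$. By Step 1, $\EE(\xi\xi')\preceq u^{-1}I$, and Lemma~\ref{lem-cfm} gives
$$
\Var(p)\le\frac1{2u}\big(\EE|b+M\xi|^2+|b|^2\big)\le\frac{|b|^2}u+\frac{|M|^2}{2u^2}.
$$
Now use $\Var(g(Y))\ge2\Cov(g(Y),p)-\Var(p)$ with $b=u\nabla f(x)$ and $M=u^2\nabla^2f(x)$. By \eqref{deriv},
\begin{equation}\label{bhat}
\Var_{\La(x,\cdot)}(g)\ge u\,|\nabla f(x)|^2+\frac{u^2}2\,|\nabla^2f(x)|^2.
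\end{equation}
In particular, $\nabla f$ and $\nabla^2f$ are bounded.

\emph{Step 3. Integration.} Let $B:=|\eta(\nabla f)|^2$. Lemma~\ref{lem-cfm} and the Poincar\'e inequality for $\eta$ yield
$$
\eta(|\nabla f|^2)\ge2\Var_\eta(f)-B,\qquad\eta(|\nabla^2f|^2)\ge\eta(|\nabla f|^2)-B\ge2\Var_\eta(f)-2B.
$$
Integrating \eqref{bhat} against $\eta$, we obtain
$$
\Var_\mu(g)-\Var_\eta(f)\ge(2u+u^2)\Var_\eta(f)-(u+u^2)B,
$$
which is the claim.

It remains to treat the case where $\ell<\infty$ and the upper curvature bound is on $V$. The case just proved, applied with the marginals exchanged, gives
\begin{equation}\label{dual}
(1+u)^2\Var_\mu(\ov\La F)\le\Var_\eta(F)+u(1+u)\,|\mu(\nabla\ov\La F)|^2\qquad(F\in L^2(\eta)).
\end{equation}
In this case Proposition~\ref{prop-one} is to be read in the exchanged form \eqref{dual}, and only that form is used below.\qed

\subsection*{Proof of Proposition~\ref{prop-two}}

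Again take $g$ bounded. Put $f:=\La g$ and $v(x):=\Var_{\La(x,\cdot)}(g)$. By \eqref{deriv}, for every $b\in\RR^d$,
$$
2t\,b'\nabla f(x)-b'\nabla^2\Phi(x)b=2\Cov(tg(Y),b'\xi)-\Var(b'\xi)\le t^2v(x).
$$
Add $2b'e-|b|^2\le|e|^2$ and maximize over $b$. For every $e\in\RR^d$ we get
\begin{equation}\label{cancel}
(t\nabla f+e)'(I+\nabla^2\Phi)^{-1}(t\nabla f+e)\le t^2v+|e|^2.
\end{equation}

Fix $y$, let $X$ have law $\ov\La(y,\cdot)$, and choose $e:=\Cov(f(X),X)$. Then $\nabla\ov Sg(y)=\gamma e$, so $w|\nabla\ov Sg(y)|^2\le|e|^2$. Set $F:=tf(X)+e'X$. The Brascamp--Lieb inequality and \eqref{cancel} give
$$
\Var(F)\le t^2\,\ov\La v(y)+|e|^2.
$$
On the other hand,
$$
\Var(F)\ge2\Cov(F,f(X))-\Var(f(X))=(2t-1)\Var(f(X))+2|e|^2.
$$
Consequently,
$$
w\,|\nabla\ov Sg(y)|^2\le t^2\,\ov\La v(y)+(1-2t)\Var_{\ov\La(y,\cdot)}(f).
$$
Integrate against $\mu$. The two terms are computed by
$$
\eta(v)=\langle g,(I-\ov S)g\rangle\quad\text{and}\quad
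\int\Var_{\ov\La(y,\cdot)}(f)\,\mu(dy)=\langle g,(\ov S-\ov S^2)g\rangle .
$$
\qed

\subsection*{Proof of Theorem~\ref{th-spec}}

For $t\in(0,1)$, let $E_t\subset L^2_0(\mu)$ be the spectral subspace of $\ov S$ associated with $(t,1]$. The operator $\La$ maps $E_t$ bijectively onto the corresponding subspace for $S$. Under \eqref{S}, both $\La$ and $\ov\La$ commute with the reflection $z\mapsto-z$. Their restrictions to centered even functions are adjoint, so they have the same norm. The theorem is thus symmetric in the two marginals. If $\ell<\infty$, we may assume that the upper curvature bound is on $U$.

\emph{The threshold $t=(1+u_\ell)^{-2}$.} A nonzero $g\in E_t$ satisfies $\Var_\eta(\La g)>t\Var_\mu(g)$. By Proposition~\ref{prop-one}, $\eta(\nabla\La g)\ne0$. So the linear map $g\mapsto\eta(\nabla\La g)\in\RR^d$ is injective on $E_t$.

\emph{The other thresholds.} Set $\psi(t):=(1-t)^2/t$. For $t<\lambda\le1$,
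$$
(1-\lambda)\big(t^2+(1-2t)\lambda\big)=\lambda^2\,\frac{1-\lambda}\lambda\Big(\frac{t^2}\lambda+1-2t\Big)<\lambda^2\,\psi(t),
$$
because $0\le(1-\lambda)/\lambda<(1-t)/t$ and $0<t^2/\lambda+1-2t<1-t$. By Proposition~\ref{prop-two} and the spectral theorem,
\begin{equation}\label{strict}
w\,\mu(|\nabla\ov Sg|^2)<\psi(t)\Var_\mu(\ov Sg)\quad\text{for all }g\in E_t\setminus\{0\}.
\end{equation}
The Poincar\'e inequality and Lemma~\ref{lem-cfm} hold for $\ov Sg$, by approximation of $g$ with bounded functions. Since $u_1^2=w(1+u_1)$, we have $\psi(\rho_\theta^{1/2})=w$. For $t=\rho_\theta^{1/2}$, \eqref{strict} would contradict the Poincar\'e inequality, so $E_t=\{0\}$. This proves the first assertion.

For $t=(1+w+\sqrt{w^2+2w})^{-1}$ we have $\psi(t)=2w$. Then \eqref{strict} and Lemma~\ref{lem-cfm} show that $g\mapsto\mu(\nabla\ov Sg)\in\RR^d$ is injective on $E_t$.

\emph{Conclusion.} One of these two maps is injective on $E_{\hr}$, so $\dim E_{\hr}\le d$. Under \eqref{S}, both maps vanish on even functions, because the gradient of an even function is odd. So $E_{\hr}$ contains no nonzero even function. The spectral projections commute with the reflection, and therefore $\ov S\preceq\hr\,I$ on centered even functions.\qed

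\section{Sinkhorn estimates}\label{app-sink}

\subsection*{Proof of Lemma~\ref{lem-first}}

For $n\ge1$, define
$$
J_n(z,\wt z):=-(\wt z-z)'\big(\nabla\Lambda_n(\wt z)-\nabla\Phi_n(z)\big),\qquad
\Psi_n(z):=\sup_{\wt z}\Big\{J_n(z,\wt z)-\tfrac12|\wt z-z|^2\Big\}.
$$
The function $\Psi_n$ is lower semicontinuous. With $e:=\wt z-z$, the bounds \eqref{hess} give
$$
-e'\nabla h_n(z)-s^2|e|^2\le J_n(z,\wt z)\le-e'\nabla h_n(z).
$$
Hence
\begin{equation}\label{psi}
\frac{|\nabla h_n|^2}{2(1+2s^2)}\le\Psi_n\le\frac{|\nabla h_n|^2}2 .
\end{equation}

Fix $n\ge2$ and $z,\wt z\in\RR^d$. Let $(Z,\wt Z)$ be the optimal coupling of $\La_n(z,\cdot)$ and $\Ka_n(\wt z,\cdot)$, and put $D:=\wt Z-Z$. By the gradient formula, $J:=J_n(z,\wt z)=-(\gamma_ne)'\EE D$. Apply Lemma~\ref{lem-tilt}(i) with
$$
\nu=\zeta_{n-1},\qquad\phi(v)=\Phi_{n-1}(v)-v'\gamma_nz,\qquad\wt\phi(v)=\Lambda_{n-1}(v)-v'\gamma_n\wt z.
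$$
It yields
$$
J+\EE|D|^2\le\EE J_{n-1}(Z,\wt Z).
$$
The identity $\psi(\delta^2)=w$ means that $(1-\delta^2)s=\delta$. Therefore
$$
(1-\delta^2)J\le\delta\,|e|\,|\EE D|\le\tfrac12|e|^2+\tfrac{\delta^2}2\EE|D|^2.
$$
Combining the last two displays, we find
$$
J-\tfrac12|e|^2\le\delta^2\big(J+\tfrac12\EE|D|^2\big)\le\delta^2\,\EE\big[J_{n-1}(Z,\wt Z)-\tfrac12|D|^2\big]\le\delta^2\,\La_n\Psi_{n-1}(z).
$$
Taking the supremum over $\wt z$ gives $\Psi_n\le\delta^2\La_n\Psi_{n-1}$. Thus
$$
\|\Psi_n\|_{p/2,\zeta_n}\le\delta^{2(n-1)}\|\Psi_1\|_{p/2,\mu},
$$
and \eqref{psi} gives the estimate. The right-hand side is finite because $\nabla h_1$ is Lipschitz.\qed

\subsection*{Proof of Theorem~\ref{th-main}}

Set $r:=\hr^{\,1/2}$, so that $\delta^2\le r<1$ by \eqref{compare}. The letter $c$ denotes constants that depend only on $w$. Write
$$
a_n:=\Var_{\zeta_n}(h_n)^{1/2},\qquad b_n:=\|\nabla h_n\|_{4,\zeta_n},\qquad H_n:=\Ent(\Pa\,|\,\Pa_n).
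$$
Every $h_n$ is even. By \eqref{error}, \eqref{rem} and Theorem~\ref{th-spec}, we have $a_n\le r\,a_{n-1}+\frac12b_{n-1}^2$ for $n\ge2$. Hence
\begin{equation}\label{sum}
r^{-n}a_n\le r^{-1}a_1+\frac1{2r}\sum_{1\le k<n}r^{-k}b_k^2.
\end{equation}
For $n\ge2$, \eqref{hess} gives $\|\nabla^2h_{n-1}\|\le s^2$. Apply Lemma~\ref{lem-tilt}(ii) to $\La_n(z,\cdot)$ and $\Ka_n(z,\cdot)$, and integrate against $\zeta_n$. Together with \eqref{rem}, this gives
\begin{equation}\label{ent}
\frac1{2s^2}\,\|\nabla h_n\|_{2,\zeta_n}^2\le H_n\le a_{n-1}^2+c\,b_{n-1}^4\qquad(n\ge2).
\end{equation}

\emph{First pass.} Since $h_1$ is even, $|\nabla h_1(y)|\le s^2|y|$. The measure $\mu\in\LC(I)$ is centered, so its coordinates are sub-Gaussian and $\mu(|y|^6)\le c\,d^3$. The Poincar\'e inequality and Lemma~\ref{lem-first} give
\begin{equation}\label{six}
a_1\le c\sqrt d\quad\text{and}\quad b_n\le\|\nabla h_n\|_{6,\zeta_n}\le c\sqrt d\,\delta^n .
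\end{equation}
As $\delta^2\le r$, \eqref{sum} yields $a_n\le c\,d\,n\,r^n$. By \eqref{ent}, and by \eqref{six} when $n=1$, it follows that $\|\nabla h_n\|_{2,\zeta_n}\le c\,d\,n\,r^n$.

\emph{Second pass.} The Cauchy--Schwarz inequality and the bound $\delta\le r^{1/2}$ now give
$$
b_n^2\le\|\nabla h_n\|_{2,\zeta_n}^{1/2}\,\|\nabla h_n\|_{6,\zeta_n}^{3/2}
\le c\,d^{5/4}\sqrt n\;r^{n/2}\delta^{3n/2}\le c\,d^{5/4}\sqrt n\;\delta^{n/2}\,r^n .
$$
The series in \eqref{sum} is therefore bounded by $c\,d^{5/4}$, and $a_n\le c\,d^{5/4}r^n$. Inserting this and \eqref{six} into \eqref{ent} proves \eqref{main-ent}.

\emph{Covariances and gains.} Return to the original coordinates, and put $W_n(x):=\WW_2(\Ka_{2n}(x,\cdot),\La(x,\cdot))$. By \eqref{lsi},
$$
\eta(W_n^2)\le2\|\ov\sigma\|\,H_{2n}.
$$
The Araki--Yamagami inequality \cite{AY} states that
$$
\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{HS}\le\sqrt2\,\|A-B\|_{HS}
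$$
for Hilbert--Schmidt operators $A,B$. Let $(Y,\wt Y)$ be an optimal coupling for $W_n(x)$. Apply the inequality to the operators $b\mapsto b'(Y-\EE Y)$ and $b\mapsto b'(\wt Y-\EE\wt Y)$, from $\RR^d$ to $L^2$. This gives
$$
|\tau_{2n}(x)^{1/2}-\varsigma(x)^{1/2}|\le\sqrt2\,W_n(x).
$$
Both covariance matrices are at most $\ov\sigma$, so
$$
|\tau_{2n}-\varsigma|\le2\|\ov\sigma\|^{1/2}\,|\tau_{2n}^{1/2}-\varsigma^{1/2}|.
$$
Finally, differentiating the conditional means gives $\beta_{2n}=\tau_{2n}\chi$ and $\kappa=\varsigma\chi$. So \eqref{main-cov} follows from \eqref{main-ent}. The remaining assertions are \eqref{compare}.\qed

\subsection*{Proof of (\ref{compare})}

We have $w\le u_\ell\le u_1$ and $w+\sqrt{w^2+2w}\le2u_1$. Thus $\hr\ge\rho_\theta$, with equality for $\ell=1$.

Suppose that $w\ge1$. Then $u_1\le1.62\,w$, while convexity gives $(1+w)^{3/2}\ge1+(2^{3/2}-1)w\ge1+u_1$. Therefore
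$$
\hr\le(1+w)^{-2}\le(1+u_1)^{-4/3}=\rho_\theta^{2/3}.
$$

Suppose that $w\le1$, and write $\rho_\theta=e^{-4a}$. Since $\psi(e^{-2a})=4\sinh^2a$, we have $w=4\sinh^2a$, so $\sinh a\le1/2$. The ratio $\sinh(4a/3)/\sinh a$ increases with $a$. It is less than $1.38<\sqrt2$ when $\sinh a=1/2$. Hence
$$
\psi(\rho_\theta^{2/3})=4\sinh^2(4a/3)\le2w=\psi\Big(\big(1+w+\sqrt{w^2+2w}\big)^{-1}\Big).
$$
The function $\psi$ decreases on $(0,1)$, so $\hr\le\rho_\theta^{2/3}$ in this case too.\qed

\end{document}
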